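# A Motzkin-type proof that hyperbolic certificates need not be sums of squares

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of Saunderson's theorem that, for every $d\ge4$ and $n\ge4$, some hyperbolic polynomial of degree $d$ in $n$ variables has an associated certificate of nonnegativity that is not a sum of squares. One explicit formula covers all such $d$ and $n$. Its hyperbolicity follows by inspecting signs on the boundary of a cube. Its certificate restricts, on a plane, to an even power of a variable times a variant of the Motzkin polynomial. The proof uses no earlier result on hyperbolic polynomials, and can be checked by hand.**

## I. EXTENDED ABSTRACT

A polynomial $p$ that is hyperbolic with respect to $e$ gives rise to a nonnegative polynomial $\phi_{p,e}(\cdot)[u]$ for each $u$ in its hyperbolicity cone (see Section I-A). This was shown by Kummer, Plaumann, and Vinzant [1], and Saunderson [2] proposed using these polynomials as certificates of nonnegativity. The main result of [2], Theorem 1.9 there, says that whenever $n\ge d\ge4$, some $p$ of degree $d$ in $n$ variables yields a certificate that is not a sum of squares. A complete proof, valid for all $n,d\ge4$, appears in [3].

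That proof starts from the specialized Vámos polynomial [4], a quartic in four variables, and has three parts. Hyperbolicity is imported from work on the half-plane property of matroids [5], [6]. A certificate is then separated from the sums of squares by a linear functional, which requires checking an associated matrix [3, Proposition 4.9]. Finally, two further constructions increase the number of variables and the degree [3, Propositions 4.10 and 4.13].

Here we start from a different quartic, for which each of these parts takes a few lines. Our contributions are:

- an explicit polynomial, for each $d\ge4$ and $n\ge4$, whose hyperbolicity follows from the intermediate value theorem (Proposition 1.1);
- a proof that its certificate with $u=e$ is not a sum of squares, which comes down to the sign of one coefficient (Theorem 1.4).

The coefficient argument is the classical one for Motzkin's polynomial [7]. Restricting a certificate to a ternary sextic is an idea from [1, Example 5.11], where the sextic comes from the Vámos matroid and is analyzed through its zeros and its Gram matrix. Raising the degree with linear factors is also a standard device. What appears to be new is the quartic itself, and the resulting proof.

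### A. Hyperbolic polynomials and their certificates

Let $p$ be a real homogeneous polynomial of degree $d$ on $\mathbb R^n$. We call $p$ *hyperbolic with respect to* $e\in\mathbb R^n$ if $p(e)>0$ and $s\mapsto p(\xi+se)$ is real-rooted for each $\xi\in\mathbb R^n$. The *hyperbolicity cone* $\Lambda_+(p,e)$ consists of those $u$ for which $s\mapsto p(se-u)$ has no negative root. It contains $e$, because $p(se-e)=(s-1)^dp(e)$.

The certificate associated with $u\in\Lambda_+(p,e)$ is

$$\phi_{p,e}(\xi)[u]=Dp(\xi)[e]\,Dp(\xi)[u]-p(\xi)\,D^2p(\xi)[e,u].$$

We need only the case $u=e$, in which

$$\phi_{p,e}(\xi)[e]=f'(0)^2-f(0)f''(0),\qquad\text{where } f(s)=p(\xi+se). \tag{1}$$

### B. A family of hyperbolic polynomials

Fix $d\ge4$ and $n\ge4$, and let $k=d-4$. Write points of $\mathbb R^n$ as $\xi=(t,x,y,z,w)$, where $w\in\mathbb R^{n-4}$ is absent if $n=4$. Define

$$\begin{aligned}
q&=(t^2-x^2)(t^2-y^2)-tz^2(3t-2z)-t^2\|w\|^2,\\
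p&=(t+x)^k\,q,\qquad\qquad e=(1,0,0,\tfrac23,0).
\end{aligned} \tag{2}$$

*Proposition 1.1:* The polynomial $p$ in (2) is hyperbolic with respect to $e$.

*Proof:* The linear form $t+x$ equals $1$ at $e$, so it is enough to treat $q$. On the hyperplane $t=1$ we have

$$q=(1-x^2)(1-y^2)-z^2(3-2z)-\|w\|^2 .$$

The point $e$ lies strictly inside the cube $[-1,1]^{n-1}$ in this hyperplane, and $q(e)=7/27>0$. Throughout the cube, the first term lies in $[0,1]$ and the two subtracted terms are nonnegative. On the facets $x=\pm1$ and $y=\pm1$, the first term vanishes. On the facets $z=\pm1$ and $w_i=\pm1$, one of the subtracted terms is at least $1$. Hence $q\le0$ on the boundary of the cube.

Let $v=(0,x,y,z,w)$ with $xy\ne0$. The quartic $h(r)=q(e+rv)$ has leading coefficient $q(v)=x^2y^2>0$, so it is positive both at $r=0$ and for large $|r|$. Each of the half-lines $r>0$ and $r<0$ contains a point at which $e+rv$ is on the boundary of the cube, and there $h\le0$. Each half-line therefore contains two roots of $h$, counted with multiplicity. It follows that $q(v+se)=s^4h(1/s)$ has four real roots.

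The leading coefficient of $s\mapsto q(v+se)$ is the nonzero constant $q(e)$. By continuity of roots, this polynomial is also real-rooted when $xy=0$. Since every point of $\mathbb R^n$ is a multiple of $e$ plus a vector with first coordinate zero, $q$ is hyperbolic. ∎

### C. Restricting the certificate to a plane

Next we evaluate the certificate on the plane $t=0$, $z=1$, $w=0$.

*Proposition 1.2:* With $p$ and $e$ as in (2),

$$\phi_{p,e}(0,x,y,1,0)[e]=x^{2k}\,m_k(x,y),$$

where

$$m_k(x,y)=4-2x^2y^2+2x^4y^2+(k+2)x^2y^4. \tag{3}$$

*Proof:* Let $\xi=(0,x,y,1,0)$ and $g(s)=q(\xi+se)$. Then

$$\begin{aligned}
g(s)&=(s^2-x^2)(s^2-y^2)+s\left(1+\tfrac23s\right)^2\left(2-\tfrac53s\right)\\
&=x^2y^2+2s+(1-x^2-y^2)s^2+O(s^3).
\end{aligned}$$

The claim is a polynomial identity, so we may assume that $xy\neq0$. In (1) we have $f(s)=(x+s)^kg(s)$. Using $f'^2-ff''=-f^2(f'/f)'$ and $f'/f=k/(x+s)+g'/g$, we obtain

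$$\begin{aligned}
\phi_{p,e}(\xi)[e]&=x^{2k}\left(k\,g(0)^2/x^2+g'(0)^2-g(0)g''(0)\right)\\
&=x^{2k}\left(kx^2y^4+4-2x^2y^2(1-x^2-y^2)\right),
\end{aligned}$$

which is $x^{2k}m_k$. ∎

### D. Relationship with sums of squares

The polynomial (3) has the same monomials and signs as Motzkin's polynomial $1-3x^2y^2+x^4y^2+x^2y^4$. The usual argument for the latter applies, and we include it for completeness.

*Lemma 1.3 (after Motzkin):* For every integer $k\ge0$, the polynomial $x^{2k}m_k$ is not a sum of squares in $\mathbb R[x,y]$.

*Proof:* If a sum of squares vanishes on the line $x=0$, then each polynomial being squared is divisible by $x$. Cancelling $x^2$ in this way $k$ times, it suffices to rule out an identity $m_k=\sum_i h_i^2$.

In such an identity each $h_i$ has degree at most three, since squares of top-degree parts cannot cancel. On both coordinate axes $m_k=4$, so each $h_i$ is bounded, and hence constant, on them. Thus $h_i=a_i+xy\,\ell_i$ with $a_i\in\mathbb R$ and $\deg\ell_i\le1$. The cross term $2a_ixy\,\ell_i$ in $h_i^2$ has degree at most three, so comparing coefficients of $x^2y^2$ gives

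$$-2=\sum_i\ell_i(0,0)^2,$$

a contradiction. ∎

We now obtain [2, Theorem 1.9], in the larger range established in [3], and with the particular choice $u=e$.

*Theorem 1.4:* Let $d\ge4$ and $n\ge4$. The homogeneous polynomial $p$ in (2), of degree $d$ in $n$ variables, is hyperbolic with respect to $e$. For $u=e\in\Lambda_+(p,e)$, the polynomial $\phi_{p,e}(\xi)[u]$ is not a sum of squares.

*Proof:* Hyperbolicity is Proposition 1.1. A sum of squares remains one when restricted to a plane, so Proposition 1.2 and Lemma 1.3 give the second assertion. ∎

### E. Discussion

The following remarks are not needed for the proof.

*Origin of the example.* Take $n=4$ and replace $z$ by $t-z$. Then $q$ becomes

$$(3z^2-x^2-y^2)\,t^2-2z^3\,t+x^2y^2 .$$

The discriminant of this quadratic in $t$ is $4(z^6+x^4y^2+x^2y^4-3x^2y^2z^2)$, which is four times the Motzkin form. The quartic was found by reading this identity backwards.

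Cao and Wang [8] also build hyperbolic polynomials from prescribed nonnegative forms. Their hyperbolic polynomial has the same degree as the form, and they recover the form from a full Bézoutian matrix, of which $\phi_{p,e}(\xi)[e]$ is one entry. As they show, that matrix can fail to be a sum of squares even when every certificate of the kind considered here is one.

*Number of variables.* The term $t^2\|w\|^2$ in (2) is there only to ensure that no linear change of coordinates removes a variable. Indeed, if $p$ is constant along a direction, then so is its factor $q$. But the partial derivatives of $q$ are linearly independent, because they contain, respectively, the monomials $t^3$, $t^2x$, $t^2y$, $t^2z$, $t^2w_i$, each of which occurs in no other partial derivative.

*Determinantal representations.* Suppose a positive power of a hyperbolic polynomial is the determinant of a real symmetric linear pencil that is positive definite at $e$. Then all of its certificates are sums of squares [1, Corollary 4.3]. By Theorem 1.4, no power of $p$ has such a representation. Brändén [9] gave the first polynomial with this property, using the Vámos matroid.

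*Degree three.* Our argument does not address cubics. For these, certificates that are not sums of squares exist in six variables [10], but not in five or fewer [3], [8]. In particular, the case $n=4$ of Theorem 1.4 has no cubic counterpart from which to start.
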